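# A Short Proof of a Corrected Semilocal Convergence Theorem for MMN-HSS Methods under Hölder Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Guo stated a semilocal convergence theorem for the multi-step modified Newton-HSS (MMN-HSS) method, for complex differentiable maps whose Jacobian satisfies a Hölder condition on a ball of radius $r=\min(r_1,r_2)$. As printed, the statement is false. Their argument uses two unstated hypotheses: $r$ exceeds the first zero of the majorant, and the Hölder condition holds between any two points of the ball. Under these hypotheses we prove the theorem with its original constants, by one induction on the length of the path traced by the iterates. No majorizing sequence and no lower bound on the number of inner iterations is needed. A second short argument proves the theorem exactly as printed when $r=r_2$, and more generally under an explicit lower bound on $r$. For real maps we give a counterexample to the first result, and a substitute under additional hypotheses.

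**AMS subject classifications:** 65F10, 65F50, 65H10

**Key words:** MMN-HSS method, inexact Newton method, Hölder conditions, Schwarz lemma, semilocal convergence.

## 1. Introduction

Discretizing a nonlinear differential or integral equation often leads to a large sparse system

$$F(x)=0. \tag{1.1}$$

Here $\mathbb D\subset\mathbb C^n$ is open and convex, and $F:\mathbb D\to\mathbb C^n$ is continuously differentiable with Jacobian $F'(x)\in\mathbb C^{n\times n}$. In particular, $F$ is holomorphic. We write $H(x)=(F'(x)+F'(x)^*)/2$ and $S(x)=(F'(x)-F'(x)^*)/2$.

Inexact Newton methods [6, 8] solve each Newton equation only up to a relative residual, called the forcing term. For positive definite Jacobians, Bai & Guo [4] took as inner solver the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai *et al.* [3]. Wu & Chen [14] used each Jacobian for two steps, and Chen *et al.* [5] analysed that method under a Hölder condition. Li & Guo [12] allowed $m$ steps, as follows. We omit the outer stopping test.

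**Algorithm 1.** MMN-HSS (multi-step modified Newton-HSS method)

1. Choose $x_0$, $\alpha>0$, $m\ge1$ and forcing terms $\eta_k^{(i)}\in[0,1)$.
2. For $k=0,1,\dots$, put $x_k^{(0)}=x_k$ and do:

   2.1. For $i=1,\dots,m$, put $y=x_k^{(i-1)}$ and $v_0=0$, and iterate
   $$\begin{cases}(\alpha I+H(x_k))v_{l+1/2}=(\alpha I-S(x_k))v_l-F(y),\\ (\alpha I+S(x_k))v_{l+1}=(\alpha I-H(x_k))v_{l+1/2}-F(y).\end{cases}$$
   Set $x_k^{(i)}=y+v_l$, where $l=l_k^{(i)}$ is any index with
   $$\|F(y)+F'(x_k)v_l\|\le\eta_k^{(i)}\|F(y)\|. \tag{1.2}$$

   2.2. Set $x_{k+1}=x_k^{(m)}$.

A zero forcing term is read as an exact solve. Put

$$B(x)=\tfrac1{2\alpha}(\alpha I+H(x))(\alpha I+S(x)),\qquad C(x)=\tfrac1{2\alpha}(\alpha I-H(x))(\alpha I-S(x)).$$

Then $F'=B-C$, and the inner iteration is $B(x_k)v_{l+1}=C(x_k)v_l-F(y)$. When the inverses exist, its iteration matrix is $T(x)=B(x)^{-1}C(x)$, and

$$v_l=-\big(I-T(x_k)^l\big)F'(x_k)^{-1}F(y). \tag{1.3}$$

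Guo & Duff [10] gave a semilocal theorem for $m=1$, later corrected by Argyros *et al.* [1]. General $m$ is treated under Lipschitz conditions in Ref. [12] and under generalized Lipschitz conditions in Ref. [2]. Our subject is the Hölder theorem of Li & Guo [13, Theorem 2.1], whose argument uses $m$ interlaced majorizing sequences and a double induction.

That theorem needs a correction, since $e^x$ satisfies its printed hypotheses and has no zero (Example 3.1). The argument in Ref. [13] uses two further hypotheses without stating them; they are (2.5) and (2.6) below. It also relies on the inequality

$$(t-s)^{1+p}\le t^{1+p}-s^{1+p}-(1+p)s^p(t-s),$$

which fails for $p<1$, because the right side is $O((t-s)^2)$ as $t\downarrow s>0$.

Our proof bounds the residual in terms of the distance actually travelled by the iterates. The bound becomes negative before that distance reaches $r$, so the total distance is finite. The closest earlier argument we know is that of Ferreira & Svaiter [9], for $m=1$ with a preconditioned residual test. They use an invariant similar to (2.8) below and propagate it by a two-parameter scalar recursion. Using arc length removes the recursion and makes $m$ irrelevant. Lipschitz constants that depend on the radius go back to Zabrejko & Nguen [15].

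Section 2 contains the proofs. Section 3 gives two counterexamples and treats real maps, and Section 4 concludes.

## 2. Semilocal Convergence Theorems Under the Hölder Conditions

We list the hypotheses, prove two lemmas, and then prove convergence. The symbol $\|\cdot\|$ denotes a vector norm and its induced matrix norm, and $\mathbb N(x_0,r)\subset\mathbb D$ is the open ball of radius $r$ about $x_0$.

**Assumption 1.** There are $\beta,\gamma,\delta>0$, $p\in(0,1]$ and $K_h,K_s\ge0$, with $K:=K_h+K_s>0$, such that:

(A1) $\max\{\|H(x_0)\|,\|S(x_0)\|\}\le\beta$, $\ \|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$;

(A2) for all $x\in\mathbb N(x_0,r)$,
$$\|H(x)-H(x_0)\|\le K_h\|x-x_0\|^p,\qquad \|S(x)-S(x_0)\|\le K_s\|x-x_0\|^p.$$

**Assumption 2.** All forcing terms are at most $\eta\in(0,1)$. Moreover $\theta:=\|T(x_0)\|\in(0,1)$ and $0<\tau<1/\theta-1$. With

$$a=(1+\eta)\gamma K,\qquad 0<b\le1-\eta,\qquad c=(1+\eta)\gamma\delta,$$

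the radius is $r=\min(r_1,r_2)$, where

$$r_1^p=\frac{\alpha+\beta}{K}\left(\sqrt{1+\frac{2\tau\alpha\theta}{\gamma(2+\tau\theta)(\alpha+\beta)^2}}-1\right),\qquad r_2=\frac{1+p}{p}\,\frac cb,$$

and

$$a\,r_2^p<b. \tag{2.1}$$

For $b=1-\eta$, inequality (2.1) reads

$$\left(\frac{(1+\eta)\gamma}{1-\eta}\right)^{\frac{1+p}p}K^{\frac1p}\delta<\frac p{1+p}.$$

All of these are hypotheses of Ref. [13, Theorem 2.1]. That theorem also bounds $\liminf_k l_k^{(i)}$ from below, which we do not need in this section.

The majorant of Ref. [13] is

$$\varphi(t)=\frac a{1+p}t^{1+p}-bt+c.$$

By (2.1), it decreases on $[0,r_2]$ from $c>0$ to $r_2(ar_2^p-b)/(1+p)<0$. Let $t_*$ be its zero in this interval. We abbreviate

$$A=F'(x_0),\qquad \lambda=\frac{1-\eta}{1+\eta},\qquad \sigma=\tau\theta<1-\theta,\qquad \varepsilon=\gamma Kr^p.$$

The inequality $r\le r_1$ means that

$$(\alpha+\beta)Kr^p+\tfrac12(Kr^p)^2\le\frac{\alpha\sigma}{\gamma(2+\sigma)},\qquad\text{whence}\qquad \varepsilon<\frac\sigma{2+\sigma}<\frac13. \tag{2.2}$$

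The first lemma is the known perturbation bound for HSS [4, 10]. Ref. [13] quotes it; we include the proof.

**Lemma 2.1.** *Under Assumptions 1 and 2, for $x\in\mathbb N(x_0,r)$ the matrix $B(x)$ is invertible and*

$$\|T(x)\|\le\theta+\tfrac12(1+\theta)\sigma<\theta+\sigma<1. \tag{2.3}$$

*Hence the inner iteration is well-defined and meets (1.2) whenever $x_k,y\in\mathbb N(x_0,r)$.*

*Proof.* A subscript $0$ denotes the value at $x_0$. Expanding the products and using (2.2) gives

$$\|B-B_0\|,\ \|C-C_0\|\le\frac{\sigma}{2\gamma(2+\sigma)}.$$

Since $B_0^{-1}=(I-T_0)A^{-1}$ has norm at most $2\gamma$, the Banach lemma shows that $B$ is invertible with $\|B^{-1}\|\le\gamma(2+\sigma)$. Now (2.3) follows from

$$T-T_0=B^{-1}\big[(C-C_0)-(B-B_0)T_0\big].$$

Both factors of $B$ are invertible, and so is $F'=B(I-T)$. By (1.3), the residual in (1.2) tends to zero as $l\to\infty$. □

We shall use the Schwarz lemma in the following form. If a matrix function $\Phi$ is holomorphic for $|\zeta|<\varrho$, with $\Phi(0)=0$ and $\|\Phi\|\le M$, then

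$$\|\Phi(\zeta)\|\le M|\zeta|/\varrho,\qquad \|\Phi'(0)\|\le M/\varrho. \tag{2.4}$$

This follows from the scalar case by applying linear functionals of norm one.

The two hypotheses used tacitly in Ref. [13] are

$$t_*<r \tag{2.5}$$

and

$$\|F'(x)-F'(y)\|\le K\|x-y\|^p\qquad\text{for all }x,y\in\mathbb N(x_0,r). \tag{2.6}$$

Define

$$w(s)=\gamma K\int_0^s(r-u)^{p-1}\,du\quad(0\le s\le r),\qquad\text{so that}\qquad\int_0^r w(s)\,ds=\frac{\gamma Kr^{1+p}}{1+p}.$$

The next lemma is the easy direction of a classical theorem of Hardy & Littlewood [11], integrated along a path.

**Lemma 2.2.** *Assume (2.6), and let $z$ be a polygonal path starting at $x_0$ and parametrized by arc length. Then for parameter values $t\le s<r$,*

$$\gamma\|F'(z(s))-F'(z(t))\|\le w(s)-w(t).$$

*Proof.* Let $u<r$ be a parameter value that is not a vertex. Since $\|z(u)-x_0\|\le u$, the function $\Phi(\zeta)=F'(z(u)+\zeta z'(u))-F'(z(u))$ is holomorphic for $|\zeta|<r-u$. It is bounded there by $K(r-u)^p$. By (2.4), $\|\frac{d}{du}F'(z(u))\|\le K(r-u)^{p-1}$. Integrate from $t$ to $s$. □

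Number all the points of Algorithm 1 consecutively by $y_{km+i}=x_k^{(i)}$. Let $d_j=y_{j+1}-y_j$, and let $J_j$ be the Jacobian used in this step. It is evaluated at one of $y_0,\dots,y_j$, and

$$\|F(y_j)+J_jd_j\|\le\eta\|F(y_j)\|. \tag{2.7}$$

**Theorem 2.1.** *Suppose that Assumptions 1 and 2, (2.5) and (2.6) hold. Then the MMN-HSS sequence is well-defined, stays in $\mathbb N(x_0,r)$, and converges to a zero of $F$.*

*Proof.* Put

$$g(s)=\gamma\delta-\lambda s+\int_0^s w(u)\,du.$$

By (2.5), $(1+\eta)g(r)\le\varphi(r)<0$, so we can fix $\rho\in(0,r)$ with $g(\rho)<0$. Let $s_j=\sum_{i<j}\|d_i\|$. We prove by induction that

$$s_j<\rho\qquad\text{and}\qquad\gamma\|F(y_j)\|\le g(s_j). \tag{2.8}$$

This is clear for $j=0$. If it holds for $j$, then $y_0,\dots,y_j\in\mathbb N(x_0,r)$, so $d_j$ exists by Lemma 2.1. We may assume $d_j\ne0$. Let $v=d_j/\|d_j\|$, and let $z$ be the polygonal path through $y_0,\dots,y_{j+1}$, parametrized by arc length. Then $J_j=F'(z(t))$ for some $t\le s_j$, and Lemma 2.2 gives

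$$\gamma\|J_jv\|\ge\gamma\|Av\|-w(t)\ge1-w(t).$$

Put $s=\min(s_{j+1},\rho)$ and $h=s-s_j$. By (2.7), $\|J_jd_j\|\le(1+\eta)\|F(y_j)\|$. Together with (2.7) and the convexity of the norm, this gives

$$\|F(y_j)+hJ_jv\|\le\|F(y_j)\|-\frac{h}{\|d_j\|}(1-\eta)\|F(y_j)\|\le\|F(y_j)\|-\lambda h\|J_jv\|.$$

Since

$$F(z(s))=F(y_j)+hJ_jv+\int_{s_j}^s\big(F'(z(u))-J_j\big)v\,du,$$

Lemma 2.2 yields

$$\begin{aligned}\gamma\|F(z(s))\|&\le g(s_j)-\lambda h\big(1-w(t)\big)+\int_{s_j}^s\big(w(u)-w(t)\big)\,du\\&=g(s)-(1-\lambda)h\,w(t)\le g(s).\end{aligned}$$

Thus $g(s)\ge0$, so $s\ne\rho$. Hence $s=s_{j+1}<\rho$, and (2.8) holds for $j+1$.

It follows that $\sum_j\|d_j\|\le\rho<r$. Therefore $d_j\to0$ and $y_j$ converges to some $x_*\in\mathbb N(x_0,r)$. The matrices $J_j$ are bounded, so (2.7) gives $(1-\eta)\|F(y_j)\|\le\|J_jd_j\|\to0$. Thus $F(x_*)=0$. □

The same proof works with any radius in $(t_*,r]$ in place of $r$. Hence $\sum_j\|d_j\|\le t_*$, and all iterates lie within $t_*$ of $x_0$.

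This completes the proof of the corrected theorem. The next result is independent of it and dispenses with (2.6). It uses a weighted norm in the manner of Dembo *et al.* [6].

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold and that*

$$\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{1+\eta}{1-\eta}\,\gamma\delta\le r. \tag{2.9}$$

*Then the conclusion of Theorem 2.1 holds. Condition (2.9) is automatic if $r_1\ge r_2$, and also if $r_1\ge(1+\tau\theta)t_*$.*

*Proof.* By (2.2), the left side of (2.9) is less than $(1+\sigma)c/b$. This is less than $r_2$ because $\sigma<1\le1/p$, and less than $(1+\sigma)t_*$ because $t_*>c/b$. The last assertion follows.

Put $\rho_0=\gamma\delta/(1-\varepsilon)$, $\rho_1=\eta\gamma\delta+\varepsilon\rho_0\le\rho_0$ and $R=\rho_0+\rho_1$. By (2.9),

$$\frac Rr\le\lambda\left(1+\eta\,\frac{1-\varepsilon}{1+\varepsilon}\right)\le1-\eta<1. \tag{2.10}$$

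By (A2), the map $x\mapsto x-A^{-1}F(x)$ has Lipschitz constant $\varepsilon$ on $\mathbb N(x_0,r)$. It moves $x_0$ by at most $(1-\varepsilon)\rho_0$. The contraction principle therefore gives a zero $x_*$ of $F$ with $\|x_*-x_0\|\le\rho_0$.

Let $e_j=y_j-x_*$ and $M_j=\int_0^1F'(x_*+te_j)\,dt$. Then $F(y_j)=M_je_j$, and

$$J_je_{j+1}=\big(F(y_j)+J_jd_j\big)+(J_j-M_j)e_j. \tag{2.11}$$

Use the norm $|v|:=\gamma\|Av\|\ge\|v\|$. Since $J_0=A$, Eqs. (2.7) and (2.11) give

$$\|e_1\|\le|e_1|\le\rho_1. \tag{2.12}$$

Apply (2.4) to $F'-A$ on complex lines through $x_0$. For $\|x-x_0\|\le R$ we obtain

$$\gamma\|F'(x)-A\|\le\omega:=\frac{\varepsilon R}{r}<\lambda\,\frac{2+\eta}6\le\frac{1-\eta}{3+\eta}. \tag{2.13}$$

Here we used (2.10), the bound $\varepsilon(1-\varepsilon)/(1+\varepsilon)\le1/6$ for $\varepsilon<1/3$, and $(2+\eta)(3+\eta)\le6(1+\eta)$.

Suppose that $|e_1|,\dots,|e_j|\le\rho_1$. Then $x_*,y_0,\dots,y_j$ lie within $R$ of $x_0$. So $d_j$ exists, and (2.7), (2.11) and (2.13) give

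$$(1-\omega)|e_{j+1}|\le\big(\eta(1+\omega)+2\omega\big)|e_j|.$$

By (2.13), this says that $|e_{j+1}|\le q|e_j|$ with a fixed $q<1$. By induction all steps are defined and $e_j\to0$. □

## 3. Examples and the Real Case

In both examples the norm is Euclidean and $b=1-\eta$. The first shows that some lower bound on $r_1$ must be added to the printed theorem.

**Example 3.1** (A map with no zero). Let $F(x)=e^x$ on the strip $|\operatorname{Im}x|<\pi/2$, where $F'$ has positive real part. Take

$$x_0=0,\quad \alpha=2,\quad \beta=\gamma=\delta=1,\quad p=\tfrac12,\quad \eta=\tfrac13,\quad K_h=K_s=\tfrac1{10}.$$

Then $\theta=1/3$, and (2.1) is equivalent to $8/25<1/3$. On the disc $|x|\le1/400$ we have $|e^x-e^y|\le2|x-y|$, which gives (A2) and (2.6) there. For small $\tau$ we have $r_1\le1/400$, and the numbers $l_k^{(i)}$ may be taken as large as we like. All printed hypotheses of Ref. [13, Theorem 2.1] then hold, but $F$ has no zero.

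The theorem of Ref. [13] is stated over $\mathbb C^n$, but the method is also applied to real $C^1$ maps. For $p=1$, Theorem 2.1 holds for such maps with the same proof, because Lemma 2.2 is then immediate from (2.6). For $p<1$ the real case is known to be delicate even for Newton's method [7]. The next example shows that complex differentiability cannot be dropped from Theorem 2.1.

**Example 3.2** (A real iteration that leaves the ball). In $\mathbb R^2$ let $e=(1,0)^T$ and $\kappa=1/10$. Let $P_0=I$, and let $P_1,P_2$ be the orthogonal projections onto the lines at angles $\pi/3$ and $2\pi/3$ to $e$. Define

$$\xi_0=0,\qquad \xi_{k+1}-e=\kappa P_k(\xi_k-e)\quad(k=0,1,2).$$

The first coordinate of $\xi_3$ is $1+\kappa^3/8$. Fix $r=1+\kappa^3/16$ and $\mathbb D=\mathbb N(0,r)$, and choose $K>\kappa$ with $(1-K)r>1-\kappa$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Put $F=\nabla f$, where

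$$f(x)=\frac{1-\kappa}2\|x-e\|^2+\frac\kappa2\sum_{k=0}^2\chi\big(\|x-\xi_k\|^\nu\big)\,\|P_k(x-\xi_k)\|^2.$$

For small $\nu>0$ the three summands have disjoint supports. Then $F(\xi_k)=(1-\kappa)(\xi_k-e)$ and $F'(\xi_k)=(1-\kappa)I+\kappa P_k$ for $k\le2$. Hence Newton's method started at $0$ produces $\xi_1,\xi_2,\xi_3$.

The $j$th derivative of $\chi(\|v\|^\nu)$ is $O(\nu\|v\|^{-j})$ for $j=1,2$. So the symmetric matrix $F'(x)$ has all its eigenvalues within $O(\nu)$ of $[1-\kappa,1]$. Fix $\nu$ so small that $\kappa':=\sup_{x,y}\|F'(x)-F'(y)\|<K$. If $L$ is a Lipschitz constant of $F'$, then for all small $p$,

$$\|F'(x)-F'(y)\|\le(\kappa')^{1-p}L^p\|x-y\|^p\le K\|x-y\|^p.$$

Take $x_0=0$, $K_h=K$, $K_s=0$, $\beta=\gamma=1$, $\delta=1-\kappa$ and $\alpha=2$, so that $\theta=1/3$. As $(p,\eta)\to(0,0)$,

$$ar_2^p\to K<1,\qquad r_2\to\infty,\qquad \varphi(r)\to1-\kappa-(1-K)r<0.$$

As $\tau$ ranges over $(0,2)$, the number $Kr_1^p$ ranges over $(0,\sqrt{10}-3)$, so $\tau$ can be chosen with $r_1=r$. Thus Assumptions 1 and 2, (2.5) and (2.6) hold for small $p$ and $\eta$.

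The map $F$ does not depend on $p$ or $\eta$. For $m=1$, the test (1.2) therefore forces $x_3\to\xi_3$ as $\eta\to0$. So $x_3\notin\mathbb D$ for small $\eta$, however many inner iterations are performed.

The real theorem does hold with the original constants if (2.5) is replaced by (2.9), and the bound of Ref. [13] on the inner iterations is imposed at every step.

**Proposition 3.1.** *Let $F:\mathbb D\subset\mathbb R^n\to\mathbb R^n$ be $C^1$. Suppose that Assumptions 1 and 2, (2.6) and (2.9) hold, and that*

$$l_k^{(i)}>\big\lceil\ln\eta/\ln((1+\tau)\theta)\big\rceil\qquad\text{for all }k,i.$$

*Then the conclusion of Theorem 2.1 holds.*

*Proof.* Lemma 2.1 and the proof of Theorem 2.2 up to (2.12) do not use holomorphy. From (2.1) we get $\varepsilon<\lambda$, that is, $\eta<(1-\varepsilon)/(1+\varepsilon)$. From (2.2) we get $\sigma>2\varepsilon/(1-\varepsilon)$. By (2.3), at each step $\|T\|^{l-1}\le\eta$ and $\|T\|\le\theta+\sigma-\sigma(1-\theta)/2<1-\sigma^2/2$. Hence

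$$\|T^l\|\le\mu:=\eta\left(1-\frac{\sigma^2}2\right)<\frac{1-\varepsilon}{1+\varepsilon}\left(1-\frac{2\varepsilon^2}{1-\varepsilon}\right)=1-2\varepsilon.$$

Suppose that $\|e_1\|,\dots,\|e_j\|\le\rho_1$. The point at which $J_j$ is evaluated lies within $R<r$ of every point of the segment $[x_*,y_j]$. So (2.6) gives $\gamma\|J_j-M_j\|\le\varepsilon$. Also $\|J_j^{-1}\|\le\gamma/(1-\varepsilon)$ by the Banach lemma. By (1.3),

$$e_{j+1}=T^le_j+(I-T^l)J_j^{-1}(J_j-M_j)e_j.$$

Therefore $\|e_{j+1}\|\le q\|e_j\|$ with $q=(\mu+\varepsilon)/(1-\varepsilon)<1$, and induction completes the proof. □

## 4. Conclusions

The theorem of Li and Guo cannot hold exactly as printed. With the two hypotheses that its original argument uses tacitly, it follows from one estimate along the path of the iterates, with unchanged constants and for every $m$. The printed hypotheses alone suffice whenever $r_1\ge\min\{r_2,(1+\tau\theta)t_*\}$. We have not decided whether, for holomorphic maps, they also suffice without (2.6) when $r_1$ lies between $t_*$ and this bound. For real maps, Example 3.2 shows that a margin above $t_*$ is needed in general.
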